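\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sy}{\mathbb S}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{When Is the Fantope Relaxation of StablePCA Tight?\\ An Exact Law and Sharp Thresholds for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
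StablePCA seeks the $k$-dimensional subspace of $\RR^d$ with the largest worst-case explained variance over $L$ sources. The problem is NP-hard, and its Fantope relaxation solves it when the least favorable mixture of the sources has an eigengap. We determine when this happens for sources of equal total variance that differ by Gaussian perturbations. Without shared structure, we compute the probability of tightness exactly for all $d,k,L$. Up to an error $O(e^{-cd^{1/3}})$, it is the tail probability of a sum of Bernoulli variables whose parameters are ratios of eigenvalue gaps of a single Gaussian matrix. For every $k\le d/2$, tightness is lost when $L$ reaches the order $k^{2/3}d^{1/3}$. The transition follows the law of an Airy gap for fixed $k$, and the Gaudin--Mehta spacing law for $k$ proportional to $d$. With a shared subspace of fixed dimension, we find the signal strength at which tightness is restored, including its constant, for every $L\gg d^{1/3}$. This threshold is not monotone in $L$: additional sources first help and eventually hurt.
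\end{abstract}

\section{Introduction}

Data collected in several batches, hospitals or regions are often summarized by one low-dimensional representation. Principal component analysis (PCA) of the pooled data can serve some of the sources poorly. A natural remedy is to maximize the smallest explained variance over the sources. This criterion was studied as a notion of fairness by \citet{tan}, and as a distributionally robust method, named StablePCA, by \citet{wang}.

Unlike ordinary PCA, this problem is NP-hard. The standard approach replaces the rank-$k$ projections by their convex hull, the Fantope. The relaxation is always tight for two sources and can fail for three \citep{tan}. \citet{wang} prove that it is tight if a least favorable mixture of the sources has a gap after its $k$-th eigenvalue, and they observe negligible rounding losses in simulations.

The eigengap condition is hard to assess in advance, because it concerns the solution of an optimization problem. Moreover, the optimization works against it: the least favorable mixture minimizes the sum of the top $k$ eigenvalues, which pushes the $k$-th toward the next. This leads to the question studied here. For typical sources, how many can be included, and how much structure must they share, for the relaxation to solve the original problem?

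\subsection{Our results and contributions}

We answer this question in a random-effects model, in which each source is a common covariance matrix plus an independent traceless Gaussian perturbation.

Suppose first that there is no shared structure. Let $\lambda_1>\dots>\lambda_d$ be the eigenvalues of one matrix from the Gaussian orthogonal ensemble (GOE). For each pair $i\le k<j$, toss a coin with success probability
\[
\frac{\lambda_k-\lambda_{k+1}}{\lambda_i-\lambda_j},
\]
and let $J$ count the successes. We show that the relaxation is tight with probability $\PP(J\ge L-1)$, up to an error $O(e^{-cd^{1/3}})$. For the variant that gives all sources equal explained variance, there is no error at all.

The proof rests on convexity. There is at most one least favorable mixture with an eigengap, so the expected number of such mixtures is the probability that one exists. The Kac--Rice formula computes this expectation. A change of variables that lifts the top $k$ eigenvalues then turns it into the coin-tossing law.

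Our contributions are as follows.
\begin{enumerate}
\item We show that the eigengap condition is generically necessary for tightness (Proposition~\ref{p:generic}), and we compute its probability in the absence of shared structure (Theorem~\ref{t:law} and Proposition~\ref{p:exact}).
\item We locate the transition at $L\asymp k^{2/3}d^{1/3}$ for all $k\le d/2$, and identify its limiting shape for fixed and for proportional $k$ (Theorem~\ref{t:null}).
\item With finitely many shared factors, we give sharp conditions for tightness (Theorem~\ref{t:signal}). For $k$ factors of equal strength, they reduce to one explicit curve, valid for all $L\gg d^{1/3}$ (Corollary~\ref{c:curve}).
\end{enumerate}

\subsection{Related literature}

\noindent{\bf Multi-source PCA.}
Semidefinite relaxations for multi-group PCA go back to \citet{samadi}. Building on \citet{pataki}, \citet{tan} showed that some relaxed solution has rank $k+O(\sqrt L)$. \citet{shen} explain the two-group case through the joint numerical range. \citet{wang} and \citet{xu} prove tightness under an eigengap assumption. \citet{fries} compare several worst-case objectives, including the trace-normalized one used here. These tightness results are deterministic sufficient conditions. We know of no earlier threshold in $L$ for random sources.

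\medskip\noindent{\bf Random semidefinite programs.}
\citet{burer} prove exactness for classes of random quadratic programs with many more variables than constraints. The closest precedent for our formula is due to \citet{ab}, who express the rank distribution of Gaussian programs over the semidefinite cone through curvature measures and Mehta-type integrals. Our change of variables is a form of the Steiner tube formula that underlies their work. Here the feasible set and the max--min objective are different, and we reduce the integrals to a single eigenvalue spacing, which yields the asymptotics. For relaxations with fixed diagonal constraints, see \citet{jmr} on estimation thresholds and \citet{eh} on the rank of the solution.

\medskip\noindent{\bf Random matrices and Gaussian comparison.}
We use known limit laws for GOE gaps \citep{rrv,ey} and the transition for spiked matrices \citep{bbp,bgn}. Our analysis of shared factors follows the Gaussian min--max method of \citet{gordon} and \citet{toh}. We apply it with the mixed covariance matrix as an additional variable, so that it controls the eigengap and gives exact tightness.

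\subsection{Notations}

Let $\Sy$ be the space of traceless symmetric $d\times d$ matrices with the Frobenius inner product, and let $H^\circ=H-(\Tr H/d)I$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. A standard Gaussian vector $G\in\Sy$ is the traceless part of a GOE matrix with off-diagonal variance $1/2$. Eigenvalues are in nonincreasing order. For $H\in\Sy$ and $1\le k<d$, put
\[
\phi(H)=\sum_{i\le k}\lambda_i(H),\qquad D_{ij}(H)=\lambda_i(H)-\lambda_j(H),\qquad \delta(H)=D_{k,k+1}(H).
\]
Sums and products over $ij$ run over $i\le k<j$. If $\delta(H)>0$, then $P(H)$ is the projection onto the top $k$ eigenvectors and $X(H)=P(H)^\circ$. Thus $\ip{H}{X(H)}=\phi(H)>0$ and $\|X(H)\|=r:=\sqrt{k(d-k)/d}$. We write $\Delta^L$ for the probability simplex, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The abbreviation w.h.p.\ means with probability tending to one as $d\to\infty$.

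\section{Random Sources: Definitions and Interpretations}

\subsection{Review of StablePCA}

Let $\Pc^k$ be the set of rank-$k$ orthogonal projections and $\Fc^k=\{M:0\preceq M\preceq I,\ \Tr M=k\}$. Given source covariances $\Sigma^{(1)},\dots,\Sigma^{(L)}$, the original and relaxed problems are
\[
\OPT=\max_{P\in\Pc^k}\min_{l}\ip{\Sigma^{(l)}}{P},\qquad
\REL=\max_{M\in\Fc^k}\min_{l}\ip{\Sigma^{(l)}}{M}.
\]
The relaxation is \emph{tight} if $\OPT=\REL$. By the minimax theorem, $\REL$ is the minimum over $\omega\in\Delta^L$ of the sum of the top $k$ eigenvalues of $\Sigma(\omega)=\sum_l\omega_l\Sigma^{(l)}$. A minimizer is a \emph{least favorable mixture}.

We take the sources to be standardized to a common trace. StablePCA then also minimizes the worst-case reconstruction error.

We will also consider the \emph{equalized} problem, which maximizes $\ip{\Sigma^{(1)}}{M}$ over those $M\in\Fc^k$ for which all the $\ip{\Sigma^{(l)}}{M}$ are equal. We call it tight if it has an optimal solution in $\Pc^k$. The point $(k/d)I$ is strictly feasible, so strong duality holds and the dual is attained. The dual is the same minimization over all real weights with $\sum_l\omega_l=1$, and we again call its minimizers least favorable.

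\begin{Proposition}[The eigengap is generically necessary]\label{p:generic}
For Lebesgue-almost every tuple of sources with a given common trace, the relaxation is tight if and only if $\lambda_k(\Sigma(\omega))>\lambda_{k+1}(\Sigma(\omega))$ at a least favorable mixture. In that case the least favorable mixture is unique. The same holds for the equalized problem.
\end{Proposition}

Sufficiency is the tightness theorem of \citet{wang}. Necessity is a strict complementarity statement in the spirit of \citet{aho}. It is proved in Appendix~\ref{a:generic}.

\subsection{The Gaussian Model}

Let $G_1,\dots,G_L$ be independent standard Gaussian vectors in $\Sy$, and set
\begin{equation}\label{e:model}
\Sigma^{(l)}=c_0I+\sigma(A+G_l),\qquad l=1,\dots,L.
\end{equation}
The deterministic matrix $A\succeq0$ is the shared structure. The constants $c_0$ and $\sigma>0$ do not affect the solutions, so $c_0$ can be increased to make every source positive definite. The perturbations may represent real differences between sources. They also describe sampling noise, as the next proposition shows. Its proof is in Appendix~\ref{a:sample}.

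\begin{Proposition}[Sample covariance matrices]\label{p:sample}
Let $n>d+1$, $\sigma=\sqrt{2/(n-d-1)}$ and $\|A\|\le C_0\sqrt d$. Suppose that each source supplies $n$ independent observations from $N(0,I+\sigma A)$, and rescale each sample second-moment matrix to have trace $d$. The joint law of these matrices is within total variation distance $C\sqrt{Ld^3/n}$ of \eqref{e:model} with $c_0=1-\sigma\Tr A/d$. The constant $C$ depends only on $C_0$.
\end{Proposition}

\section{Tightness without Shared Structure}

In this section $A=0$, so any eigengap is produced by the perturbations alone.

\subsection{The Probability of Tightness}

Draw one standard Gaussian $G\in\Sy$. Given $G$, let $U_{ij}$, $i\le k<j$, be independent and uniform on $[0,D_{ij}(G)]$. Define
\[
J=\#\{(i,j):U_{ij}<\delta(G)\}.
\]

\begin{Theorem}[Law of tightness]\label{t:law}
Let $A=0$, $1\le k<d$ and $L\ge1$.
\begin{enumerate}[label=(\alph*)]
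\item The equalized problem is tight with probability exactly $\PP(J\ge L-1)$.
\item For StablePCA, there are absolute constants $C,c>0$ such that
\[
\big|\PP(\OPT=\REL)-\PP(J\ge L-1)\big|\le Ce^{-cd^{1/3}}.
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendices~\ref{a:exact} and~\ref{a:approx}. The pair $(k,k+1)$ is always counted, so $J\ge1$, in agreement with tightness for two sources. For $k=1$, part (a) is the probability that the semidefinite relaxation is exact for maximizing a random traceless quadratic form on the sphere under $L-1$ random traceless quadratic equations. For $d=L=3$ this probability is $\EE[D_{12}/D_{13}]=1/2$.

The error in part (b) arises because some sources may receive zero weight. This can be accounted for exactly. For $\psi>0$ and $1\le s\le L$, let $u$ be a random vector in $\one^\perp\subset\RR^s$ with density proportional to $(1+\|u\|^2)^{-s/2}e^{-\psi^2\|u\|^2/2}$, with $u=0$ if $s=1$. Put
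\begin{equation}\label{e:w}
w_s(\psi)=\binom Ls\,\EE\Big[\bar\Phi\Big(\psi\sqrt{(1+\|u\|^2)/s}\Big)^{L-s};\ \min_l u_l>-s^{-1/2}\Big].
\end{equation}
Let $T_m$ be the $m$-th smallest of the $U_{ij}$, with $T_0=0$ and $T_m=\infty$ for $m>k(d-k)$.

\begin{Proposition}[Exact formula for StablePCA]\label{p:exact}
For $A=0$ and all $d,k,L$,
\begin{equation}\label{e:exact}
\PP(\OPT=\REL)=\sum_{s=1}^L\EE\Big[w_s\big(\phi(G)/r-rT_{s-1}\big);\ T_{s-1}<\delta(G)\Big].
\end{equation}
The $s$-th term is the probability of tightness with exactly $s$ sources of positive weight.
\end{Proposition}

\subsection{The Critical Number of Sources}

The substitution $(G_l,M)\mapsto(-G_l,I-M)$ exchanges $k$ and $d-k$, so we may take $k\le d/2$. Define
\[
L_*=\EE\,\delta(G)\cdot\EE\,\phi(G),
\]
and let $\gamma\in[0,2)$ solve $\int_\gamma^2\frac{1}{2\pi}\sqrt{4-y^2}\,dy=k/d$. Let $a_1>a_2>\cdots$ be the Airy$_1$ point process, scaled so that $a_1$ has the GOE Tracy--Widom law.

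\begin{Theorem}[Phase transition in the number of sources]\label{t:null}
Let $A=0$, $d\to\infty$ and $1\le k\le d/2$. Then $L_*\asymp k^{2/3}d^{1/3}$. If $L/L_*\to x\in[0,\infty]$, then
\[
1-x\le\liminf\PP(\OPT=\REL)\le\limsup\PP(\OPT=\REL)\le e^{1-x}.
\]
In particular, the relaxation is tight w.h.p.\ if $L\ll k^{2/3}d^{1/3}$, and fails to be tight w.h.p.\ if $L\gg k^{2/3}d^{1/3}$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $k$ is fixed and $L/d^{1/3}\to y$, then $\PP(\OPT=\REL)\to\PP\big(k(a_k-a_{k+1})>y\big)$.
\item If $k\to\infty$, then $L_*\sim d(4-\gamma^2)/6$. If also $k=o(d)$, then $L_*\sim(2\pi^2k^2d/3)^{1/3}$.
\item If $k/d$ has a positive limit and $L/L_*\to x$, then $\PP(\OPT=\REL)\to\PP(\mathsf s>x)$, where $\mathsf s$ has the Gaudin--Mehta GOE spacing law with mean one.
\end{enumerate}
\end{Theorem}

The proof, in Appendix~\ref{a:null}, shows that $J$ is close to $\delta(G)\,\EE\phi(G)$. In effect, each source uses up an amount $1/\EE\phi(G)$ of one natural eigenvalue spacing. The threshold is far below the dimension $k(d-k)$ of $\Pc^k$. For example, at $d=1000$ and $k=50$, the first formula in (b) gives about $230$ sources, whereas $k(d-k)=47{,}500$.

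\section{Tightness with Shared Structure}

We now fix $k$ and $q$ and take $A=\sum_{i\le q}\theta_iv_iv_i^\top$, with orthonormal $v_i$ and $\theta_1\ge\dots\ge\theta_q\ge0$. The strengths may depend on $d$, and $\theta_i=0$ for $i>q$. For $Z\sim N(0,1)$, define
\[
\zeta_1(t)=\EE(t-Z)_+,\qquad \zeta_2(t)=\EE(t-Z)_+^2,\qquad
\ell(\theta,\nu)=\begin{cases}\theta+\nu^2/\theta,&\theta>\nu,\\2\nu,&\theta\le\nu.\end{cases}
\]
Given $\alpha>0$ and the strengths, let $(t,\nu)$ solve
\begin{equation}\label{e:fixed}
\nu=\frac{1}{\zeta_1(t)}\sqrt{\frac{\zeta_2(t)}{2\alpha k}},\qquad
\sqrt{\frac{\alpha\zeta_2(t)}2}=\frac1k\sum_{i\le k}\min\Big\{1,\frac{\nu}{\theta_i}\Big\}.
\end{equation}
There is exactly one solution. Indeed, $\zeta_1'=\Phi$, $\zeta_2'=2\zeta_1$ and $\zeta_1^2\le\Phi\zeta_2$, so $\nu$ is nonincreasing in $t$, while $\zeta_2$ increases from $0$ to $\infty$. Put
\[
\delta_\infty=\ell(\theta_k,\nu)-\ell(\theta_{k+1},\nu)-\frac{\Phi(t)}{\sqrt k\,\zeta_1(t)}.
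\]

\begin{Theorem}[Tightness with shared factors]\label{t:signal}
Let $d\to\infty$ in \eqref{e:model}. All limits of the rescaled strengths below are assumed finite.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Few sources.} Let $L=o(d)$ and $\theta_i\sqrt{2L/d}\to\beta_i$. If $\beta_k>\max\{1,\beta_{k+1}\}$, the relaxation is tight w.h.p. If $\beta_1<1$, then w.h.p.\ it is tight when $L\ll d^{1/3}$ and not tight when $L\gg d^{1/3}$.
\item \textbf{Proportionally many sources.} Let $L/(kd)\to\alpha\in(0,\infty)$, let the $\theta_i$ converge, and use their limits in \eqref{e:fixed}. If $\delta_\infty<0$, then $\REL-\OPT\ge c\sigma$ w.h.p.\ for some $c>0$. If $\delta_\infty>0$, the relaxation is tight w.h.p. In that case the least favorable mixture $\omega^*$ and the solution $P^*$ satisfy, in probability,
\[
\frac{\lambda_k(\Sigma(\omega^*))-\lambda_{k+1}(\Sigma(\omega^*))}{\sigma}\to\delta_\infty,\qquad
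\sum_{i\le k}v_i^\top P^*v_i\to\sum_{i\le k}\Big(1-\frac{\nu^2}{\theta_i^2}\Big).
\]
\item \textbf{Many sources.} Let $L/d\to\infty$ and $\theta_i\sqrt{k/(2\log(L/d))}\to\beta_i$. Then w.h.p.\ the relaxation is tight if $\beta_k-\beta_{k+1}>1$, and not tight if $\beta_k-\beta_{k+1}<1$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{a:signal}. In regime (b), fitting more components than there are shared factors always gives $\delta_\infty<0$. Every rounding of the relaxed solution then loses at least $c\sigma$, so the rounding certificate of \citet{wang} cannot tend to zero with more iterations.

For $k$ factors of equal strength, the three regimes join into one curve. Let $t_\alpha$ be the unique solution of
\[
\sqrt{\zeta_2(t)/2}+\sqrt{\Phi(t)}=\alpha^{-1/2},\qquad\text{and set}\qquad
\theta_c(\alpha)=\frac1{\alpha\sqrt k\,\zeta_1(t_\alpha)}.
\]

\begin{Corollary}[The critical curve]\label{c:curve}
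Let $k$ be fixed, let $A$ be $\theta$ times a rank-$k$ projection, and let $L\gg d^{1/3}$. Suppose that $\theta/\theta_c(L/(kd))\to\beta\in[0,\infty)$. Then w.h.p.\ the relaxation is tight if $\beta>1$, and not tight if $\beta<1$.
\end{Corollary}

The proof is in Appendix~\ref{a:curve}. For $L\ll d$ we have $\theta_c\sim\sqrt{d/(2L)}$, the strength at which pooled PCA begins to correlate with the shared subspace. For $L\gg d$ we have $\theta_c\sim\sqrt{2\log(L/d)/k}$, which increases with $L$. Averaging over more sources reduces the noise, but eventually the most extreme sources determine the solution.

\section{Conclusions and Discussions}

In the Gaussian model, the eigengap condition of StablePCA can be replaced by conditions on $d$, $k$, $L$ and the shared signal. Without a signal, tightness is governed by one GOE spacing and lasts up to order $k^{2/3}d^{1/3}$ sources. Beyond that number, a shared subspace of fixed dimension restores it above the curve $\theta_c$.

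The proofs use Gaussian perturbations and equal traces. Proposition~\ref{p:sample} transfers the conclusions to Gaussian samples when $n\gg Ld^3$. Smaller samples and non-Gaussian data remain open. So do the boundary cases of Theorem~\ref{t:signal}, the configurations of strengths not listed in its part (a), and the shape of the transition for $1\ll k\ll d$.

\appendix
\section{Proofs of Main Results}

We write $G(\omega)=\sum_l\omega_lG_l$, $\bar\delta=\EE\delta(G)$ and $\bar\phi=\EE\phi(G)$. The symbols $\delta,\phi,D_{ij}$ without an argument refer to $G$. The following lemmas are proved in Appendix~\ref{a:lemmas}.

\begin{Lemma}[Shifting the top eigenvalues]\label{l:shift}
For $z>0$ and measurable $f\ge0$,
\[
\EE\Big[f\big(G-zX(G)\big)\prod_{ij}\Big(1-\frac z{D_{ij}}\Big);\ \delta>z\Big]=\EE\big[f(G)e^{-z\phi-z^2r^2/2}\big].
\]
Consequently, both of the following variables have expectation at most one:
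\[
Y_+=e^{-z\phi-z^2r^2/2}\prod_{ij}\Big(1+\frac z{D_{ij}}\Big),\qquad
Y_-=\one\{\delta>z\}\,e^{z\phi-z^2r^2/2}\prod_{ij}\Big(1-\frac z{D_{ij}}\Big).
\]
\end{Lemma}

\begin{Lemma}[The weights]\label{l:w}
For $\psi>0$ and $\eta=\bar\Phi(\psi/\sqrt L)$,
\[
1-L\eta\le w_L(\psi)\le1,\qquad w_s(\psi)\le\binom Ls\eta^{L-s},\qquad\sum_{s=1}^Lw_s(\psi)\le2.
\]
\end{Lemma}

\begin{Lemma}[GOE estimates]\label{l:goe}
Let $1\le k\le d/2$.
\begin{enumerate}[label=(\roman*)]
\item For all $y>0$, $\PP(\delta\le y\bar\delta)\le y$ and $\PP(\delta>y\bar\delta)\le e^{1-y}$.
\item As $d\to\infty$, $\bar\phi\sim d\sqrt{d/2}\,(4-\gamma^2)^{3/2}/(6\pi)$. This is asymptotic to $k\sqrt{2d}$ if $k=o(d)$.
\item For fixed $k$, $\sqrt2\,d^{1/6}\delta\to a_k-a_{k+1}$ in law, and the means converge. If $k\to\infty$, then $\bar\delta\sim\pi\sqrt{2/d}\,(4-\gamma^2)^{-1/2}$.
\end{enumerate}
In particular, $\bar\phi\asymp k\sqrt d$ and $\bar\delta\asymp k^{-1/3}d^{-1/6}$, uniformly in $k$.
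\end{Lemma}

\subsection{Proof of Proposition~\ref{p:generic}}\label{a:generic}

Let $B_l$ be the traceless part of $\Sigma^{(l)}$, and let $H=\sum_l\omega_lB_l$ for a least favorable $\omega$. Every relaxed solution maximizes $\ip HM$ over $\Fc^k$. If $\delta(H)>0$, the only maximizer is $P(H)$, so the problem is tight.

Conversely, suppose that $P\in\Pc^k$ is a relaxed solution. For every least favorable $\omega$, with support $S$, the matrix $P$ is a top-$k$ spectral projection of $H$, and
\begin{equation}\label{e:inc}
(I-P)HP=0,\qquad \ip{B_l}{P}\text{ is the same for all }l\in S.
\end{equation}
Fix $S$, of size $s$. Consider the semialgebraic set of triples $(B,\omega,P)$ satisfying \eqref{e:inc}, where $\omega$ is real, supported in $S$, and sums to one. The pairs $(\omega,P)$ form a manifold of dimension $s-1+k(d-k)$. For each pair, \eqref{e:inc} consists of that many independent linear equations in $B$, because $H$ and $s-1$ differences of the $B_l$ are linear coordinates on $\Sy^S$. The set of triples therefore has the same dimension as $\Sy^L$, and its fiber over almost every $B$ is finite. The least favorable mixtures form a convex set, so there is only one.

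If $\delta(H)=0$, the restrictions of $H$ to the range and the kernel of $P$ share an eigenvalue. This is a further polynomial equation in $B$. It is nontrivial on the linear space \eqref{e:inc}, since it fails at $B_l\equiv P^\circ$. These triples form a set of smaller dimension, whose projection to $\Sy^L$ is null. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:sample}}\label{a:sample}

We may assume $n\ge Cd^3$. Put $\Sigma=I+\sigma A$. Integrating out the trace in the Wishart density shows that one rescaled matrix $Y$ has density proportional to $\det(Y)^{(n-d-1)/2}\Tr(\Sigma^{-1}Y)^{-nd/2}$. The density $f$ of $Z=(Y-I)/\sigma\in\Sy$ thus satisfies
\[
\nabla\log f+Z-A^\circ=\frac1\sigma\big((Y-I)^2Y^{-1}\big)^\circ-\Big\{A^\circ+\frac{\sigma nd\,(\Sigma^{-1})^\circ}{2\Tr(\Sigma^{-1}Y)}\Big\}.
\]
Standard Wishart moment bounds give $\EE\|Y-I\|_{\rm op}^8\le C(d/n)^4$ and $\EE\|Y^{-1}\|_{\rm op}^4\le C$. Hence the first term has mean squared norm at most $Cd^3/n$. Since $1\le d/\Tr(\Sigma^{-1}Y)\le1+\sigma\|A\|$, the term in braces has norm at most $C(\|A\|d/n+\sigma\|A\|^2)\le Cd/\sqrt n$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of $Z$ with respect to $A^\circ+G$ is at most $Cd^3/n$. Sum over the sources and apply Pinsker's inequality. \hfill$\square$

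\subsection{Proofs of Theorem~\ref{t:law}(a) and Proposition~\ref{p:exact}}\label{a:exact}

By Proposition~\ref{p:generic}, the probability of tightness is the expected number of least favorable mixtures with an eigengap. The convex function $\phi$ has gradient $X(H)$ wherever $\delta(H)>0$. So a mixture $\omega\in\Delta^L$ with an eigengap and support $S$ is least favorable exactly when the numbers $\ip{G_l}{X(G(\omega))}$ are equal on $S$ and no smaller outside $S$. Their common value on $S$ is $\phi(G(\omega))$.

Supports of size one contribute $L\,\EE\bar\Phi(\phi/r)^{L-1}$, which is the first term of \eqref{e:exact}. Fix a support of size $s=m+1\ge2$.

\step{Step 1: coordinates.}
Write $\omega=s^{-1}\one+s^{-1/2}u$ with $u\in\one^\perp\subset\RR^S$, and identify $\one^\perp$ isometrically with $\RR^m$. An orthogonal transformation of $(G_l)_{l\in S}$ gives independent standard Gaussian vectors $g_0,\dots,g_m\in\Sy$ with
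\[
H:=\sqrt s\,G(\omega)=g_0+\sum_{a=1}^mu_ag_a.
\]
The equalities on $S$ become $F:=(\ip{g_a}{X(H)})_{a=1}^m=0$. The map $F$ is smooth in $(u,g)$ on the open set $\{\delta(H)>0\}$. Its derivative in $g$ is surjective, since we can vary $g_1,\dots,g_m$ with $H$ fixed. Applying the coarea formula to the two projections of the manifold $\{F=0\}$ gives the Kac--Rice identity
\begin{equation}\label{e:kr}
\EE\sum_{u:F=0}f(u,H)=\int_{\RR^m}\EE_H\Big[f(u,H)\,p_{F\mid H}(0)\,\EE\big(|\det\partial_uF|\ \big|\ H,F=0\big)\Big]du
\end{equation}
for measurable $f\ge0$. The conditioning is unambiguous, because $F$ is linear in $g_1,\dots,g_m$ once $H$ is given.

\step{Step 2: the integrand.}
Put $\tau^2=1+\|u\|^2$, so that $H=\tau G$ with $G$ standard Gaussian, and put $\psi=\phi(G)/r$. Condition on $H$. As $E$ runs through an orthonormal basis of $\Sy$, the vectors $(\ip{g_a}E)_{a=1}^m$ are independent, with laws
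\[
N\big(u\ip HE/\tau^2,\ I_m-uu^\top/\tau^2\big).
\]
This covariance has determinant $\tau^{-2}$ and inverse $I_m+uu^\top$. Choose a basis that contains $X(H)/r$ and the matrices $E_{ij}=(y_iy_j^\top+y_jy_i^\top)/\sqrt2$, $i\le k<j$, where the $y_i$ are the eigenvectors of $H$. The element $X(H)/r$ gives
\[
p_{F\mid H}(0)=(2\pi r^2)^{-m/2}\,\tau\,e^{-\psi^2\|u\|^2/2}.
\]
First-order perturbation theory gives
\begin{equation}\label{e:dX}
X'(H)[E]=\sum_{ij}\frac{\ip E{E_{ij}}}{D_{ij}(H)}E_{ij}.
\end{equation}
Hence $\partial_uF=\sum_{ij}\xi_{ij}\xi_{ij}^\top/D_{ij}(H)$, with $\xi_{ij}=(\ip{g_a}{E_{ij}})_a$. Given $H$, these vectors are centered and independent of $F$. Let $e_m(G)$ be the $m$-th elementary symmetric polynomial in the numbers $1/D_{ij}(G)$. By the Cauchy--Binet formula, the conditional mean of the nonnegative determinant is $m!\,\tau^{-m-2}e_m(G)$. The right side of \eqref{e:kr} is therefore
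\begin{equation}\label{e:kr2}
\frac{m!}{r^m}\,\EE\Big[e_m(G)\,(2\pi)^{-m/2}\int f(u,\tau G)\,\tau^{-m-1}e^{-\psi^2\|u\|^2/2}\,du\Big].
\end{equation}
Define $I_0=1$ and, for $m\ge1$ and $\psi>0$,
\begin{equation}\label{e:I}
I_m(\psi):=(2\pi)^{-m/2}\int_{\RR^m}\frac{e^{-\psi^2\|u\|^2/2}}{(1+\|u\|^2)^{(m+1)/2}}\,du
=\int_0^\infty\frac{\rho^{m-1}}{(m-1)!}e^{-\rho\psi-\rho^2/2}\,d\rho .
\end{equation}
After the substitution $y=\psi^2\|u\|^2/2$ in the first integral, these are two classical representations of $e^{\psi^2/4}U(m-\frac12,\psi)$, where $U$ is the parabolic cylinder function \citep[\S12.5(i)]{nist}.

The sources outside $S$ are independent of $g$. They satisfy their inequalities with probability $\bar\Phi(\tau\psi/\sqrt s)^{L-s}$. Take $f$ to be this probability times $\one\{\omega_l>0\text{ for all }l\in S\}$. By \eqref{e:w}, the supports of size $s$ contribute in total
\begin{equation}\label{e:term}
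m!\,r^{-m}\,\EE\big[e_m(G)I_m(\psi)w_s(\psi)\big].
\end{equation}
For the equalized problem we take $s=L$ and $f=1$ in \eqref{e:kr2}. Its probability of tightness is then \eqref{e:term} with $w_s$ replaced by $1$. The case $L=1$ is trivial.

\step{Step 3: the order statistics.}
Given $G$, the density of $T_m$ at a point $z<\delta$ is
\[
mz^{m-1}\sum_{|B|=m}\ \prod_{ij\in B}\frac1{D_{ij}}\prod_{ij\notin B}\Big(1-\frac z{D_{ij}}\Big)
=mz^{m-1}e_m\big(G-zX(G)\big)\prod_{ij}\Big(1-\frac z{D_{ij}}\Big).
\]
Also $\phi(G-zX(G))/r=\psi-rz>0$. Apply Lemma~\ref{l:shift} for each $z$, and then \eqref{e:I} with $\rho=rz$. For every measurable $w\ge0$, this gives
\begin{align*}
\EE[w(\psi-rT_m);\,T_m<\delta]
&=\EE\Big[w(\psi)e_m(G)\int_0^\infty mz^{m-1}e^{-z\phi-z^2r^2/2}dz\Big]\\
&=m!\,r^{-m}\,\EE[w(\psi)e_m(G)I_m(\psi)].
\end{align*}
The choice $w=w_s$ proves Proposition~\ref{p:exact}. Since $\{T_m<\delta\}=\{J\ge m\}$, the choice $w=1$ proves Theorem~\ref{t:law}(a). \hfill$\square$

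\subsection{Proof of Theorem~\ref{t:law}(b)}\label{a:approx}

We may assume that $k\le d/2$ and that $d$ is large. Call a quantity \emph{negligible} if it is at most $Ce^{-cd^{1/3}}$. This property survives multiplication by a fixed power of $d$. Let $L_0=kd^{2/3}$. The function $\phi$ is $r$-Lipschitz and $\bar\phi/r\asymp\sqrt{kd}$. By Gaussian concentration, $\PP(|\phi-\bar\phi|>\bar\phi/2)$ is negligible.

\step{Case 1: $L\le L_0$.}
By Lemma~\ref{l:goe}, we have $\phi/r-r\delta\ge c\sqrt{kd}$ outside an event of negligible probability. On the exceptional event, the sum inside the expectations in \eqref{e:exact} is at most $2L\le2d^2$. Off that event, every argument of $w_s$ is at least $c\sqrt{kd}$. The number $\eta=\bar\Phi(c\sqrt{kd/L})$ is negligible. By Lemma~\ref{l:w}, the terms with $s<L$ sum to at most $(1+\eta)^L-1$, and $|w_L-1|\le L\eta$. Thus \eqref{e:exact} differs negligibly from $\PP(T_{L-1}<\delta)=\PP(J\ge L-1)$.

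\step{Case 2: $L>L_0$.}
We show that both probabilities are negligible. Let $z=L_0/(32\bar\phi)\asymp d^{1/6}$. On $\{\delta\le z\}$ we have $\EE[2^J\mid G]\le\prod_{ij}(1+z/D_{ij})$. Since $\EE Y_+\le1$,
\[
\PP(J\ge L_0/8-1)\le\PP(\delta>z)+\PP(\phi>2\bar\phi)+2^{1-L_0/8}e^{L_0/16+z^2r^2/2}.
\]
This is negligible, because $z/\bar\delta\ge cd^{1/3}$, $z^2r^2=o(L_0)$ and $(\log2)/8>1/16$. In \eqref{e:exact}, each term with $s>L/8$ is at most $2\PP(J\ge L_0/8-1)$, and at most $d^2$ terms are nonzero. By Lemma~\ref{l:w} with $\eta\le1/2$, the remaining terms sum to at most $\sum_{s\le L/8}\binom Ls2^{s-L}\le2^{-L/4}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:null}}\label{a:null}

The claims about $L_*$ follow from Lemma~\ref{l:goe}, using $2-\gamma\sim(3\pi k/(2d))^{2/3}$ when $k=o(d)$.

Let $W=\sum_{ij}1/D_{ij}$ and $z=\bar\delta/\sqrt{L_*}$. Then $z\bar\phi=\sqrt{L_*}\to\infty$ and $z^2r^2=o(z\bar\phi)$. In probability, $\phi/\bar\phi\to1$ by concentration, and $z/\delta\to0$ by Lemma~\ref{l:goe}(i). Since $D_{ij}\ge\delta$, w.h.p.
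\[
\log Y_\pm=\pm\big\{(1+o_P(1))zW-z\bar\phi\big\}+o_P(z\bar\phi).
\]
By Markov's inequality, both logarithms are bounded above in probability. Hence $W/\bar\phi\to1$ in probability. Given $G$, the variable $J$ has mean $\delta W$ and variance at most $\delta W$. It follows that
\[
J/L_*-\delta/\bar\delta\to0\quad\text{in probability}.
\]
Theorem~\ref{t:law}(b) and Lemma~\ref{l:goe}(i) now give the two bounds, and Lemma~\ref{l:goe}(iii) gives (a). For (c), a single GOE gap in the bulk, divided by the semicircle spacing, converges in law to $\mathsf s$ \citep{ey}. By Lemma~\ref{l:goe}(iii), that spacing is asymptotic to $\bar\delta$. Both limiting gap laws are continuous, so the tail probabilities converge. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:signal}}\label{a:signal}

We use the following result of \citet{bgn}. If $g\in\Sy$ is standard Gaussian, $\nu>0$, and the strengths converge, then for each fixed $i$,
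\begin{equation}\label{e:bbp}
\lambda_i\big(A+\nu\sqrt{2/d}\,g\big)\to\ell(\theta_i,\nu)\quad\text{in probability}.
\end{equation}
If $\theta_k>\max\{\nu,\theta_{k+1}\}$, the top-$k$ projection $P$ satisfies $\sum_{i\le k}v_i^\top Pv_i\to\sum_{i\le k}(1-\nu^2/\theta_i^2)$.

\step{Step 1: part (a).}
For each unit $u\in\RR^L$, $G(u)$ is standard Gaussian. An eigenvalue of $G(u)$ plus a fixed matrix deviates from its mean by $\varepsilon\sqrt d$ with probability at most $2e^{-\varepsilon^2d/2}$. The unit sphere has $\varepsilon$-nets of size $e^{o(d)}$, so in particular $\sup_u\|G(u)\|_{\rm op}=O(\sqrt d)$ w.h.p. Take a net for $\omega/\|\omega\|$ and a grid for $(\sqrt L\|\omega\|)^{-1}\in(0,1]$. Together with \eqref{e:bbp}, this gives
\[
\lambda_i(A+G(\omega))=(1+o_P(1))\,\ell\big(\theta_i,\|\omega\|\sqrt{d/2}\big)\quad\text{uniformly on }\Delta^L .
\]
The function $\ell$ is homogeneous and strictly increasing in $\nu$. Every least favorable mixture thus has $\sqrt L\|\omega\|\to1$. Its eigengap, divided by $\sqrt{d/(2L)}$, tends to $\ell(\beta_k,1)-\ell(\beta_{k+1},1)$. This proves the first claim.

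For the second claim we use a second-moment argument, as in \citet{mrz}. The probability of tightness does not change if the $v_i$ form a uniformly random frame. The likelihood ratio with respect to $A=0$ then has second moment at most $\EE\exp(L\theta_1^2\|Z\|^2)$, where $Z$ is the $q\times q$ corner of a Haar orthogonal matrix. The density of $Z$ is $O(d^{q^2/2})\det(I-Z^\top Z)^{(d-2q-1)/2}$, which is at most $O(d^{q^2/2})e^{-(d-2q-1)\|Z\|^2/2}$. The second moment is therefore bounded when $\beta_1<1$. Events of vanishing probability under $A=0$ still have vanishing probability, and Theorem~\ref{t:null} applies.

\step{Step 2: Gaussian comparison.}
From now on replace $A$ by $A^\circ$ and take $c_0=0$ and $\sigma=1$. This does not affect \eqref{e:bbp}. Let $\Kc$ and $\Kc_0$ be the sets of traceless parts of elements of $\Fc^k$ and $\Pc^k$. Their elements have nuclear norm at most $2k$. The values $\REL$ and $\OPT$ are the maxima of $\min_\omega\ip{A+G(\omega)}X$ over $\Kc$ and $\Kc_0$, respectively.

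Let $g\in\Sy$ and $h\in\RR^L$ be independent standard Gaussian vectors. For a continuous function $\Psi(\omega,H,X)$, put
\[
\mathcal A=\ip{G(\omega)}X+\Psi,\qquad \mathcal A'=\|\omega\|\ip gX+\|X\|\ip h\omega+\Psi.
\]
Let $(\omega,H)$ and $X$ range over compact sets, not necessarily convex. Gordon's inequality \citep{gordon,toh} states that for all $y$,
\begin{equation}\label{e:gordon}
\begin{aligned}
\PP\big(\min_{\omega,H}\max_X\mathcal A<y\big)&\le2\,\PP\big(\min_{\omega,H}\max_X\mathcal A'\le y\big),\\
\PP\big(\max_X\min_{\omega,H}\mathcal A>y\big)&\le2\,\PP\big(\max_X\min_{\omega,H}\mathcal A'\ge y\big).
\end{aligned}
\end{equation}
For $\Psi=\ip AX$, we denote $\mathcal A'$ by $\Gamma(X,\omega)$.

We also need a way to exclude $A+G(\omega^*)$ from a closed set $\mathcal B\subset\Sy$. We may intersect $\mathcal B$ with a ball that w.h.p.\ contains every $A+G(\omega)$. Take $H\in\mathcal B$, $\|X\|\le2r$ and $\Psi=\phi(H)+\ip{A-H}X$. If $A+G(\omega^*)\in\mathcal B$ for a least favorable $\omega^*$, then $\min\max\mathcal A\le\REL$. On the other side, put $E=A+\|\omega\|g-H$. For every $X_0\in\Kc_0$,
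\begin{equation}\label{e:three}
\begin{aligned}
\max_X\mathcal A'&=\phi(H)+2r\big(\|E\|+\ip h\omega\big)_+\\
&\ge\Gamma(X_0,\omega)+\big\{r\|E\|-\ip E{X_0}\big\}+r\big|\|E\|+\ip h\omega\big|,
\end{aligned}
\end{equation}
because $\phi(H)\ge\ip H{X_0}$ and $2y_+=y+|y|$. The term in braces is nonnegative, and
\begin{equation}\label{e:align}
\big\|E-\|E\|X_0/r\big\|^2=(2\|E\|/r)\big\{r\|E\|-\ip E{X_0}\big\}.
\end{equation}

\step{Step 3: the auxiliary problem in part (b).}
Let $(t,\nu)$ solve \eqref{e:fixed}, and evaluate $\zeta_1,\zeta_2,\Phi$ at $t$. Put
\[
\tau=\nu\sqrt{2/d},\quad Q=A+\tau g,\quad \hat X=X(Q),\quad b=\frac\Phi{\zeta_1}=\frac{\zeta_2}{\zeta_1}-t,\quad \mathsf v=\sum_{i\le k}\ell(\theta_i,\nu)-b\sqrt k .
\]
The number $\sqrt{2/d}\,\ip g{\hat X}$ is a subgradient at $\nu$ of the convex function $\nu'\mapsto\phi(A+\nu'\sqrt{2/d}\,g)$. By \eqref{e:bbp} this function has a differentiable limit, so the subgradient converges to $2\sum_{i\le k}\min\{1,\nu/\theta_i\}$. By \eqref{e:fixed}, $\kappa:=\ip g{\hat X}/r$ satisfies $\kappa/\sqrt L\to\sqrt{\zeta_2}$.

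For any $\kappa>0$, choose $\hat t$ so that $y=(\hat t\one-h)_+$ has norm $\kappa$. For $\omega\in\Delta^L$,
\begin{equation}\label{e:omega}
\kappa\|\omega\|+\ip h\omega=\hat t+\frac{\kappa\|\omega\|}2\Big\|\frac\omega{\|\omega\|}-\frac y{\|y\|}\Big\|^2+\ip{(h-\hat t\one)_+}\omega .
\end{equation}
The minimum is $\hat t$, attained at $\hat\omega=y/\|y\|_1$. Let $\Theta$ be the inverse function of $\sqrt{\zeta_2(\cdot)}$. By the law of large numbers, $\hat t=\Theta(\kappa/\sqrt L)+o_P(1)$, uniformly for $\kappa/\sqrt L$ in compact subsets of $(0,\infty)$. For our $\kappa$, we obtain
\[
\|\hat\omega\|/\tau\to1,\qquad\ip h{\hat\omega}\to-b,\qquad\min_\omega\Gamma(\hat X,\omega)\to\mathsf v .
\]
Since $\tau\|g\|_{\rm op}$ is bounded w.h.p.,
\begin{equation}\label{e:upper}
\Gamma(X,\hat\omega)=\ip QX-b\|X\|+o_P(1)\quad\text{uniformly on }\Kc.
\end{equation}

\step{Step 4: the case $\delta_\infty<0$.}
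On $\Kc_0$, the right side of \eqref{e:upper} is at most $\mathsf v+o_P(1)$. By \eqref{e:gordon}, $\OPT\le\mathsf v+o_P(1)$.

Let $u_i$ be the eigenvectors of $Q$, and set $X_\varepsilon=\hat X+\varepsilon(u_{k+1}u_{k+1}^\top-u_ku_k^\top)\in\Kc$. Then $\|X_\varepsilon\|=r-\varepsilon/r+O(\varepsilon^2)$. For small fixed $\varepsilon>0$, \eqref{e:omega} and Taylor expansion give
\begin{align*}
\min_\omega\Gamma(X_\varepsilon,\omega)&=\ip A{X_\varepsilon}+\|X_\varepsilon\|\,\Theta\Big(\frac{\ip g{X_\varepsilon}}{\sqrt L\|X_\varepsilon\|}\Big)+o_P(1)\\
&=\mathsf v+\ip Q{X_\varepsilon-\hat X}-b(\|X_\varepsilon\|-r)+O(\varepsilon^2)+o_P(1)\\
&=\mathsf v-\varepsilon\delta_\infty+O(\varepsilon^2)+o_P(1).
\end{align*}
Here we used $\Theta'(\sqrt{\zeta_2})=\sqrt{\zeta_2}/\zeta_1=\lim\tau\sqrt L$. Since $\REL$ is also a min--max value, the first inequality in \eqref{e:gordon} gives $\REL\ge\mathsf v+c$ w.h.p., for some $c>0$.

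\step{Step 5: the case $\delta_\infty>0$.}
Let $\hat H=Q-(b/r)\hat X$. Then w.h.p.\ $P(\hat H)=P(Q)$, and $\delta(\hat H)\to\delta_\infty$ and $\phi(\hat H)\to\mathsf v$. Using $\|X\|\ge\ip X{\hat X}/r$ in \eqref{e:upper}, and then \eqref{e:gordon}, we get $\REL\le\mathsf v+o_P(1)$.

Fix $\eta\in(0,\delta_\infty)$. Let $\mathcal B$ be the complement of the open set of $H$ for which $\delta(H)$ and $\sum_{i\le k}v_i^\top P(H)v_i$ are at distance less than $\eta$ from their claimed limits. Suppose that the left side of \eqref{e:three} is at most $\mathsf v+\varepsilon$ at some $(\omega,H)$, and take $X_0=\hat X$. The following deductions hold w.h.p., simultaneously for all such pairs.

The last two terms of \eqref{e:three} and the last two terms of \eqref{e:omega} are all $O(\varepsilon)$. As $\kappa\|\omega\|\ge\kappa/\sqrt L$ is bounded below, the unit vectors in \eqref{e:omega} are $O(\sqrt\varepsilon)$ apart. Their inner products with $\one$ are $1/\|\omega\|$ and $1/\|\hat\omega\|\asymp\sqrt L$. Hence $\|\omega\|/\tau=1+O(\sqrt\varepsilon)$. Equation \eqref{e:omega} then gives $\ip h\omega=-b+O(\sqrt\varepsilon)$, so $\|E\|=b+O(\sqrt\varepsilon)$. By \eqref{e:align}, $\|H-\hat H\|_{\rm op}=O(\sqrt\varepsilon)$. For small $\varepsilon$, the inequalities of Weyl and Davis--Kahan imply $H\notin\mathcal B$.

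Thus $\min\max\mathcal A'>\mathsf v+\varepsilon$ w.h.p., and \eqref{e:gordon} gives $\min\max\mathcal A>\REL$ w.h.p. By Step 2, $A+G(\omega^*)\notin\mathcal B$. This proves (b).

\step{Step 6: part (c).}
Now put $b=\sqrt{2\log(L/d)}$, $\mathsf v=\phi(A)-rb$ and $\nu_\omega=\|\omega\|\sqrt{d/2}$. Since $\EE\|(-b\one-h)_+\|^2=L\zeta_2(-b)=o(d)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:hlow}
\ip h\omega\ge-b-o_P(1)\nu_\omega\quad\text{uniformly on }\Delta^L.
\end{equation}
Let $\hat\omega$ be uniform on the $d$ smallest coordinates of $h$. For fixed $\varepsilon\in(0,1)$ we have $L\Phi(-(1-\varepsilon)b)\gg d$. Together with \eqref{e:hlow}, this gives $\ip h{\hat\omega}=-b+o_P(b)$. Hence $\Gamma(X,\hat\omega)=\ip AX-b\|X\|+o_P(b)$ uniformly on $\Kc$. As in Steps 4 and 5, $\OPT\le\mathsf v+o_P(b)$, and the same bound holds for $\REL$ if $\beta_k-\beta_{k+1}>1$.

By homogeneity and Lipschitz continuity in the parameters, \eqref{e:bbp} gives
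\[
\phi(A+\|\omega\|g)=\sum_{i\le k}\ell(\theta_i,\nu_\omega)+o_P(b+\nu_\omega)
\]
uniformly in $\omega$. Let $X_\omega\in\Kc_0$ attain $\phi(A+\|\omega\|g)$. Since $\theta_i=O(b)$,
\begin{equation}\label{e:grow}
\Gamma(X_\omega,\omega)\ge\mathsf v+c\min\{\nu_\omega^2/b,\nu_\omega\}+r\big(\ip h\omega+b\big)-o_P(b+\nu_\omega).
\end{equation}

Suppose $\beta_k-\beta_{k+1}<1$. The perturbation in Step 4, applied to eigenvectors of $A$, gives a deterministic $X_\varepsilon\in\Kc$ with $\ip A{X_\varepsilon}-b\|X_\varepsilon\|\ge\mathsf v+c'b$. Note that $\ip g{X_\varepsilon}=O_P(1)$. Use $X_\varepsilon$ when $\nu_\omega\le b$, and $X_\omega$ otherwise. By \eqref{e:hlow} and \eqref{e:grow}, $\min_\omega\max_X\Gamma\ge\mathsf v+c''b$ w.h.p. By \eqref{e:gordon}, $\REL>\OPT$ w.h.p.

Suppose $\beta_k-\beta_{k+1}>1$. Take $\mathcal B=\{H:\delta(H)=0\}$ and $X_0=X_\omega$ in \eqref{e:three}. If its left side is at most $\mathsf v+\varepsilon b$, then \eqref{e:hlow} and \eqref{e:grow} give $\nu_\omega=O(\sqrt\varepsilon\,b)$ and $\ip h\omega=-b+O(\varepsilon b)$. By \eqref{e:three} and \eqref{e:align}, $H$ is within $O(\sqrt\varepsilon\,b)$ of $A+\|\omega\|g-(b/r)X_\omega$. For small $\varepsilon$, therefore,
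\[
\delta(H)\ge\theta_k-\theta_{k+1}-b/r-O(\sqrt\varepsilon\,b)>0.
\]
We conclude as in Step 5. \hfill$\square$

\subsection{Proof of Corollary~\ref{c:curve}}\label{a:curve}

Pass to a subsequence on which $L/(kd)\to\alpha\in[0,\infty]$. Suppose first that $0<\alpha<\infty$. If the solution of \eqref{e:fixed} has $\theta\le\nu$, then $\delta_\infty<0$. A solution with $\theta>\nu$ is precisely a value of $t$ with $\alpha\sqrt k\,\theta\zeta_1(t)=1$ and $\alpha\zeta_2(t)<2$. In that case,
\[
\delta_\infty=\theta\Big\{\Big(1-\sqrt{\alpha\zeta_2(t)/2}\Big)^2-\alpha\Phi(t)\Big\},
\]
which has the sign of $t_\alpha-t$, and hence of $\theta-\theta_c$. If $\theta>\theta_c$, the root of $\alpha\sqrt k\,\theta\zeta_1(t)=1$ is below $t_\alpha$, so this second case occurs. Theorem~\ref{t:signal}(b) gives the claim.

As $\alpha\to0$, we have $\zeta_1(t_\alpha)\sim t_\alpha\sim\sqrt{2/\alpha}$, so $\theta_c\sim(2\alpha k)^{-1/2}$. As $\alpha\to\infty$, we have $\Phi(t_\alpha)\sim1/\alpha$ and $\zeta_1(t_\alpha)\sim\Phi(t_\alpha)/|t_\alpha|$, so $\theta_c\sim\sqrt{2\log\alpha/k}$. Parts (a) and (c) of Theorem~\ref{t:signal} cover these two cases. \hfill$\square$

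\section{Proofs of Technical Lemmas}\label{a:lemmas}

\subsection{Proof of Lemma~\ref{l:shift}}

The map $G\mapsto H=G-zX(G)$ is a diffeomorphism from $\{\delta>z\}$ onto $\{\delta>0\}$, with inverse $H\mapsto H+zX(H)$. By \eqref{e:dX}, its Jacobian is $\prod_{ij}(1-z/D_{ij}(G))$. Moreover, $\|G\|^2=\|H\|^2+2z\phi(H)+z^2r^2$. This proves the identity. Taking $f(H)=\prod_{ij}(1+z/D_{ij}(H))$ gives $\EE Y_+=\PP(\delta>z)$. Taking $f(H)=e^{z\phi(H)+z^2r^2/2}$ gives $\EE Y_-=1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:w}}

The individual upper bounds are immediate from \eqref{e:w}. For the lower bound, note that $u$ is rotation invariant and that its norm is stochastically smaller than that of $N(0,\psi^{-2}I)$ on $\one^\perp$. The set $\{\min_lu_l>-L^{-1/2}\}$ is star-shaped about zero. Its probability is therefore at least its Gaussian probability, which is at least $1-L\eta$.

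\step{Step 1: disjoint Gaussian events.}
For $y\in(0,\infty)^S$ with $|S|=s$, put $t(y)=\psi\|y\|/\|y\|_1$. Then
\begin{equation}\label{e:mono}
\ip{\nabla t(y)}\one=\psi\,\frac{\|y\|_1^2-s\|y\|^2}{\|y\|\,\|y\|_1^2}\le0 .
\end{equation}
Let $\mathcal E_S$ be the set of $h\in\RR^L$ such that, for some such $y$, $h_S=t(y)\one-y$ and $h_l>t(y)$ for $l\notin S$. For these $h$, the number $t=t(y)>\min_lh_l$ solves
\[
t=\psi\,\|(t\one-h)_+\|/\|(t\one-h)_+\|_1 .
\]
By \eqref{e:mono}, the right side is nonincreasing in $t$. So $h$ determines $t$, $S$ and $y$. The sets $\mathcal E_S$ are thus disjoint, and their parametrizations are injective. The absolute Jacobian is $1-\ip{\nabla t}\one\ge1$.

Write $y=\rho(s^{-1/2}\one+u)/\sqrt{1+\|u\|^2}$ with $u\perp\one$. Then
\begin{gather*}
dy=\rho^{s-1}(1+\|u\|^2)^{-s/2}d\rho\,du,\qquad t=\psi\sqrt{(1+\|u\|^2)/s},\\
\|h_S\|^2=\psi^2\|u\|^2+(\rho-\psi)^2 .
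\end{gather*}
Summing the standard Gaussian measures of the $\mathcal E_S$ gives
\[
\sum_{s=1}^Lw_s(\psi)I_{s-1}(\psi)R_{s-1}\le1,\qquad R_m:=\frac1{\sqrt{2\pi}}\int_0^\infty\rho^me^{-(\rho-\psi)^2/2}d\rho .
\]

\step{Step 2: $I_mR_m\ge1/2$.}
For $m=0$, this is $\Phi(\psi)\ge1/2$. Integration by parts gives $(m+1)I_{m+2}=I_m-\psi I_{m+1}$ for $m\ge0$, and $R_{m+1}=\psi R_m+mR_{m-1}$ for $m\ge1$. Hence $I_mR_m+mI_{m+1}R_{m-1}$ is constant for $m\ge1$. It equals $1$, since $I_1=\bar\Phi(\psi)/\Phi'(\psi)$, $R_0=\Phi(\psi)$ and $R_1=\psi\Phi(\psi)+\Phi'(\psi)$.

The ratios $mI_{m+1}/I_m$ and $R_m/R_{m-1}$ are the means of the densities on $(0,\infty)$ proportional to $\rho^{m-1}e^{-\rho^2/2-\rho\psi}$ and $\rho^{m-1}e^{-\rho^2/2+\rho\psi}$. The first mean is the smaller. So $I_mR_m$ is the larger of two terms that sum to one. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:goe}}

Removing the trace changes neither $\delta$ nor $\bar\phi$. We may therefore use the full GOE, whose ordered eigenvalues have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)e^{-\sum_i\lambda_i^2/2}$.

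\step{Step 1: tails and fixed $k$.}
This density is log-concave. Hence $\Lambda(y)=-\log\PP(\delta>y)$ is convex, with $\Lambda(0)=0$. Jensen's inequality gives $\Lambda(\bar\delta)\le\EE\Lambda(\delta)=1$, so $\Lambda(y\bar\delta)\le y$ for $y\le1$. With $a=\Lambda(y\bar\delta)$, convexity also gives $\bar\delta\ge y\bar\delta(1-e^{-a})/a\ge y\bar\delta/(1+a)$. This proves (i). In particular, a stochastically bounded sequence of multiples of $\delta$ has bounded means and bounded second moments.

Part (ii) follows from the semicircle law and the convergence in mean of the rescaled extreme eigenvalues. For fixed $k$, the convergence in law in (iii) is the joint edge limit \citep{rrv}. The moment bound gives convergence of the means. It remains to treat $k\to\infty$.

\step{Step 2: the counting function has a log-concave law.}
Let $N(y)$ be the number of eigenvalues above $y$, and let $p_j(y)=\PP(N(y)=j)$. Superpose two independent spectra, as in \citet{fr}, and condition on their union $\Omega$. Write $V$ for the absolute Vandermonde product. The first spectrum is a $d$-subset $B\subset\Omega$ with probability proportional to
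\[
V(B)V(\Omega\setminus B)=V(\Omega)\,V(B)^2\prod_{a\in B}\ \prod_{a'\in\Omega\setminus\{a\}}|a-a'|^{-1}.
\]
This is a discrete orthogonal polynomial ensemble. The number of its points above $y$ is a sum of independent Bernoulli variables \citep{hkpv}, so its law is unimodal. If $\Omega$ has $2j$ points above $y$, this law is symmetric about $j$, and $j$ is a mode. Averaging over such $\Omega$ gives $p_j(y)^2\ge p_{j-1}(y)p_{j+1}(y)$.

\step{Step 3: the mean gap.}
Let $n(y)$ be $d$ times the semicircle mass above $y\sqrt{2/d}$. If $n(y)\to\infty$ and $n(y)\le2d/3$, then $\pi(N(y)-n(y))/\sqrt{\log n(y)}$ is asymptotically standard normal. This is the counting-function limit theorem of \citet{gus}, transferred to the GOE by \citet{or}. The mean is $n(y)+O(1)$ by \citet{gt} and the same transfer.

For log-concave laws, a central limit theorem with diverging variance implies the local limit theorem \citep{bender}; see \citet{fl} for this approach to eigenvalue counts. Let $\varsigma=\sqrt{\log k}/\pi$. By Step 2, $\varsigma p_k(y)\to\Phi'(x)$ when $n(y)=k+x\varsigma$, uniformly for bounded $x$.

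Let $s_k=\pi\sqrt{2/d}\,(4-\gamma^2)^{-1/2}$ and $\mathcal W=\{y:|n(y)-k|\le R\varsigma\}$ for fixed $R$. Since $\varsigma=o(k)$, we have $|n'(y)|\sim1/s_k$ on $\mathcal W$. Therefore
\[
\EE\big|(\lambda_{k+1},\lambda_k)\cap\mathcal W\big|=\int_{\mathcal W}p_k(y)\,dy=s_k\big(1-2\bar\Phi(R)+o(1)\big).
\]
The interval $(\lambda_{k+1},\lambda_k)$ lies in $\mathcal W$ with probability at least $1-2\bar\Phi(R)-o(1)$. Thus $\delta/s_k$ is stochastically bounded, and by Step 1 it has bounded second moments. Letting $R\to\infty$ gives $\bar\delta/s_k\to1$.

Finally, every sequence of pairs $(d,k)$ with $d\to\infty$ has a subsequence on which $k$ is constant or tends to infinity. Since $4-\gamma^2\asymp(k/d)^{2/3}$, the uniform orders of $\bar\phi$ and $\bar\delta$ follow. \hfill$\square$

\end{document}
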